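\documentclass{elsart}
\usepackage{amsmath,amssymb}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\eps{\varepsilon}
\def\bxi{\boldsymbol{\xi}}

\begin{document}
\begin{frontmatter}

\title{Worst-case basins of attraction of the fully connected Blume-Emery-Griffiths neural network at small loading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero-temperature parallel dynamics of the Blume-Emery-Griffiths network is analysed rigorously for arbitrary inputs. The loading is extensive but sufficiently small, depending on the pattern activity $a$. The fraction of wrong neurons that can always be corrected is shown to be of order $a^2(1-a)^2$. It is asymptotic to $a^2/4$ as $a\to0$ and to $4(1-a)^2/3$ as $a\to1$. In these limits a second sharp threshold is found, at $a^2/3$ and $3(1-a)^2/2$ respectively. Below it the error stays $O(a^2(1-a)^2)$ at all times. Above it there are inputs for which a fixed positive fraction of all neurons is wrong from the third time step on. The $Q=3$ Ising network with threshold $1/2$ always corrects a fraction at least of order $a$. Its guaranteed basin is therefore larger by a factor that diverges in both limits.
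\end{abstract}
\end{frontmatter}

\section{Introduction}

The Blume-Emery-Griffiths (BEG) neural network was obtained from a mutual-information argument as the three-state network that should retrieve best \cite{DK,BV02}. Boll\'e, Busquets Blanco and Shim \cite{BBS} developed a recursive scheme for its zero-temperature parallel dynamics. From flow diagrams for uniform patterns they concluded that its basin of attraction exceeds that of the $Q=3$ Ising network. Positive temperatures were treated in \cite{BBSV} and the thermodynamics in \cite{BV03}.

The inputs in \cite{BBS} are random and correlated with a single pattern. For such inputs the initial noise vanishes with the loading, so that any positive overlaps lead to retrieval when the loading is small. For the Hopfield model one knows much more. Newman \cite{N} proved that energy barriers surround the patterns at small extensive loading, and Koml\'os and Paturi \cite{KP} proved that \emph{every} input within a fixed distance is attracted to a small neighbourhood of the pattern. For the BEG network, L\"owe and Vermet \cite{LV} studied the stability of the patterns and Newman's notion of capacity. Heusel and L\"owe \cite{HL} treated extremely sparse patterns, for which an added threshold is needed. These works concern storage capacity, and we know of no earlier determination of the guaranteed basin.

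In this work we find how far the basins of \cite{BBS} extend to arbitrary inputs, at a loading that is small depending on the activity $a$. The guaranteed radius is of order $a^2(1-a)^2$. For $a\to0$ and $a\to1$ we obtain its exact asymptotics. We also obtain the exact asymptotics of a second threshold, beyond which the errors can spread over a finite fraction of the network. For small $a$, about $a^2N/3$ wrong neurons can cause this, although the pattern has $aN$ active neurons. In both limits the comparison with the Ising network is reversed. This does not contradict the simulations of \cite{BBS}, which use random inputs.

The harmful inputs place their errors where two other patterns agree on a rare value. The resulting fixed points are relatives of the mixture states of \cite{AGS,G} and of their sparse versions \cite{KO}. The main work is to show that no other arrangement of errors, involving any number of patterns, does better.

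Section 2 contains the model and the results. In Section 3 the network is reduced to a single-site scheme that holds for all inputs and all times. Section 4 bounds the tails of the local fields and gives the lower bound on the radius for all $a$. Inputs below and above the thresholds are treated in Sections 5 and 6, and Section 7 concludes. The reduction is proved in Appendix A. The three time steps in which the errors spread are worked out in Appendix B.

\section{The model}

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $p=\lfloor\alpha N\rfloor$ patterns. The entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. We write
\[
b=1-a,\qquad \eps=ab,\qquad \eta_i^\mu=\frac{(\xi_i^\mu)^2-a}{\eps}.
\]
Thus $\eta_i^\mu$ is $1/a$ if $\xi_i^\mu\ne0$ and $-1/b$ otherwise. As in \cite{BBS}, the local fields are
\[
h_i(t)=\frac1{a^2N}\sum_{j\ne i}\sum_\mu\xi_i^\mu\xi_j^\mu\sigma_j(t),\qquad
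\theta_i(t)=\frac1N\sum_{j\ne i}\sum_\mu\eta_i^\mu\eta_j^\mu\sigma_j(t)^2 .
\]
For every $i$, the new value $\sigma_i(t+1)$ maximizes $sh_i(t)+s^2\theta_i(t)$ over $s\in\{-1,0,1\}$. Ties may be broken in any way. Because the couplings are symmetric, the Lyapunov function
\[
H(t)=-\sum_i\max_s\big(sh_i(t)+s^2\theta_i(t)\big)
\]
does not increase \cite{BBS}. The $Q=3$ Ising network with threshold $1/2$ is obtained by replacing $\theta_i$ with the constant $-1/(2a)$.

Let $d_N(t)$ be the fraction of sites with $\sigma_i(t)\ne\xi_i^1$. The input at $t=0$ may depend on all the patterns. Fix an arbitrary tolerance $\zeta>0$, and call an input \emph{recalled} if $\limsup_t d_N(t)\le\zeta$. A statement holds \emph{at small loading} if there is an $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)$, its probability tends to $1$ as $N\to\infty$. Here $\alpha_0$ may depend on $a$, $\zeta$ and the other fixed parameters.

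\begin{thm}\label{t1}
There is an absolute constant $c_0>0$ such that, for every $a\in(0,1)$ and at small loading, the BEG network recalls every input with $d_N(0)\le c_0a^2b^2$, and the Ising network with threshold $1/2$ recalls every input with $d_N(0)\le c_0a$.
\end{thm}

The two limits of the activity are described by the following parameters.
\[
\begin{array}{l|cccc}
 &\ k\ &\ \Lambda\ &\ \rho_1=\frac{k}{k+1}\Lambda\ &\ \rho_2=\frac{k+1}{k+2}\Lambda\\ \hline
\text{sparse, } a\to0&1&a^2/2&a^2/4&a^2/3\\
\text{dense, } a\to1&2&2b^2&4b^2/3&3b^2/2
\end{array}
\]

\begin{thm}\label{t2}
There is an absolute constant $c_1>0$ with the following property. Let $0<\delta<1/10$, and let $a$ be sufficiently close to $0$ or to $1$, depending on $\delta$. Then in the BEG network at small loading:
\begin{itemize}
\item[(i)] every input with $d_N(0)\le(1-\delta)\rho_1$ is recalled;
\item[(ii)] some input with $d_N(0)\le(1+\delta)\rho_1$ has $d_N(t)\ge(1-\delta)\Lambda$ for all $t\ge1$;
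\item[(iii)] every input with $d_N(0)\le(1-\delta)\rho_2$ has $d_N(t)\le(1+\delta)\Lambda$ for all $t$;
\item[(iv)] some input with $d_N(0)\le(1+\delta)\rho_2$ has $d_N(t)\ge c_1$ for all $t\ge3$.
\end{itemize}
\end{thm}

Let $\rho(a)$ be the supremum of the radii in $[0,1]$ within which, for every tolerance, all inputs are recalled at small loading. By the two theorems, $\rho(a)/(a^2b^2)$ lies between positive absolute constants on $(0,1)$, and $\rho(a)\sim\rho_1$ in both limits.

\section{Single-site dynamical scheme}

Let $\bxi=(\xi^1,\dots,\xi^p)$ be distributed as the pattern entries at one site. A \emph{state} is a random variable $\sigma\in\{-1,0,1\}$ defined jointly with $\bxi$. Put
\[
\varphi(\bxi,s)=\big(s\xi^\mu/a,\ s^2\eta^\mu\big)_{\mu\le p},\qquad
X(\sigma)=\E\,\varphi(\bxi,\sigma)=(m^\mu,l^\mu)_{\mu\le p},
\]
and let $q(\sigma)=\E\sigma^2$ and $d(\sigma)=\P(\sigma\ne\xi^1)$. The components $m^\mu$ and $l^\mu$ are the retrieval overlaps and modified activity overlaps of \cite{BBS}. The corresponding averages over the sites of the network are denoted by $X_N(t)$ and $q_N(t)$.

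Under a vector $X\in\mathbb R^{2p}$, the \emph{score} of the value $s$ is
\[
\langle X,\varphi(\bxi,s)\rangle=sh+s^2\theta,\qquad
h=\frac1a\sum_\mu m^\mu\xi^\mu,\quad \theta=\sum_\mu l^\mu\eta^\mu .
\]
The best mean score, and the amount by which a state falls short of it, are
\[
\Phi(X)=\E(|h|+\theta)_+=\max_\sigma\langle X,X(\sigma)\rangle,\qquad
R(\sigma|X)=\Phi(X)-\langle X,X(\sigma)\rangle .
\]

The variables $\xi^\mu/\sqrt a$ and $\sqrt\eps\,\eta^\mu$ are orthonormal. Bessel's inequality gives $|X(\sigma)|\le\sqrt{2/\eps}$, so $\Phi$ is $\sqrt{2/\eps}$-Lipschitz.

We also need a conditional version. Suppose that $\sigma=\sigma'$ outside an event $A$ determined by the first $n$ patterns, where $n=0$ and $\P(A)=1$ are allowed. Let $V$ be the part of $X(\sigma)-X(\sigma')$ on the patterns $\mu>n$. Conditionally on those patterns, the two states differ with probability at most $\P(A)$. Bessel's inequality for the conditional means of $\sigma-\sigma'$ and $\sigma^2-\sigma'^2$ therefore yields
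\begin{equation}\label{bessel}
|V|^2\le 5\,\P(A)\,\P(\sigma\ne\sigma')/\eps .
\end{equation}

\begin{lem}\label{reduce}
For each $a$ there is a constant $C_a$ such that, for $0<\alpha\le1$ and $\kappa=C_a\sqrt\alpha$, the following holds with probability tending to $1$. To every trajectory of the network correspond states $\sigma_0,\sigma_1,\dots$ such that, for all $t$, the quantities $X(\sigma_t)$, $q(\sigma_t)$, $d(\sigma_t)$, $\Phi(X(\sigma_t))$ are within $\kappa$ of $X_N(t)$, $q_N(t)$, $d_N(t)$, $-H(t)/N$, and
\begin{equation}\label{scheme}
R(\sigma_{t+1}|X(\sigma_t))\le\kappa .
\end{equation}
Every state serves as $\sigma_0$ for some input. The statement on $d$ and the bound (\ref{scheme}) also hold for the Ising network, with its own score.
\end{lem}

The proof is in Appendix A. From now on a subscript on $\sigma$ denotes time, and we study sequences obeying (\ref{scheme}). The number $\kappa$ is taken as small as needed once $a$ is fixed, and all estimates are uniform in $p$. By Markov's inequality, $\sigma_{t+1}$ misses the best score by $\tau$ or more with probability at most $\kappa/\tau$. We use this without further mention.

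\section{Tails of the local field distribution}

Adding a vector $u$ to $X$ changes the differences between scores by at most
\[
G_u=\max_{s\ne s'}\langle u,\varphi(\bxi,s)-\varphi(\bxi,s')\rangle .
\]
The next lemma combines two known ideas: the logarithmic gain in the sub-Gaussian constant of a rare event \cite{KS}, and the level-one inequality for small sets \cite{T}.

\begin{lem}\label{tails}
Let $L=\ln(e/\eps)$. For $\tau>0$,
\begin{equation}\label{tail}
\P(G_u\ge\tau)\le6\exp\Big(-\frac{\tau^2\eps^2L}{32|u|^2}\Big).
\end{equation}
If $\P(\sigma\ne\sigma')\le d\le1$, then
\begin{equation}\label{level}
|X(\sigma)-X(\sigma')|\le\frac d\eps\sqrt{\frac{32\ln(6/d)}L}.
\end{equation}
In particular, for fixed $j$, changing a state with probability $O(\eps^j)$ changes $X$ by $O(\eps^{j-1})$.
\end{lem}

\begin{pf}
Each of the six expressions in $G_u$ is a sum of independent centred terms $Y_\mu$. Let $u_\mu\in\mathbb R^2$ be the part of $u$ on pattern $\mu$, and put $W_\mu=2|u_\mu|/\eps$. Then $|Y_\mu|\le W_\mu$ and $\E Y_\mu^2\le\eps W_\mu^2$. Hence, with $z=\lambda W_\mu\ge0$,
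\begin{equation}\label{mgf}
\ln\E e^{\lambda Y_\mu}\le\min\big(\tfrac12\eps z^2e^z,\ z\big)\le2z^2/L .
\end{equation}
For the last step use the first entry and $\eps e^{L/2}\le2/L$ if $z\le L/2$, and the second entry otherwise. Thus $\E e^{\lambda G_u}\le6\exp(8\lambda^2|u|^2/(\eps^2L))$, which gives (\ref{tail}).

Now let $u=X(\sigma)-X(\sigma')$ and $d=\P(\sigma\ne\sigma')$. Jensen's inequality, conditional on $\sigma\ne\sigma'$, gives
\[
|u|^2\le\E[G_u;\sigma\ne\sigma']\le\frac d\lambda\Big(\ln\frac6d+\frac{8\lambda^2|u|^2}{\eps^2L}\Big).
\]
Optimizing over $\lambda$ proves (\ref{level}), whose right side increases with $d$. \qed
\end{pf}

A function $\sigma^*$ of $\bxi$ is a \emph{fixed point with gap} $\Delta>0$ if, under $X(\sigma^*)$, its score exceeds both other scores by at least $\Delta$ for every $\bxi$.

\begin{lem}\label{stable}
There is a $c(\Delta)>0$, independent of $a$, such that for every fixed point with gap $\Delta$,
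\[
d:=\P(\sigma_t\ne\sigma^*)\le c(\Delta)\eps^2
\quad\Longrightarrow\quad
\P(\sigma_{t+1}\ne\sigma^*)\le d/2+2\kappa/\Delta .
\]
\end{lem}

\begin{pf}
Write $d=M\eps^2$ with $M\le1$, and put $u=X(\sigma_t)-X(\sigma^*)$. By (\ref{level}), $|u|^2\le32M^2\eps^2(2+\ln(1/M))$. If $M$ is small in terms of $\Delta$, then (\ref{tail}) gives
\[
\P(G_u\ge\Delta/2)\le6e^{-L(3+\ln(1/M))}\le6e^{-3}\eps^3M\le d/2 .
\]
Outside this event $\sigma^*$ wins by at least $\Delta/2$ under $X(\sigma_t)$. \qed
\end{pf}

\noindent\emph{Proof of Theorem \ref{t1}.}
The pattern $\xi^1$ is a fixed point with gap $\min(2/a,1/b)\ge1$. Iterating Lemma \ref{stable} from $d(\sigma_0)\le c(1)\eps^2$ gives $\limsup_t d(\sigma_t)\le4\kappa$.

In the Ising network only the $m$-components enter. For these, the proof of Lemma \ref{tails} works with $a$ in place of $\eps$, also in $L$. The pattern has gap $1/(2a)$. If $d(\sigma_t)=Ma$, the deviation $u$ of the $m$-components satisfies $|u|^2\le32M^2(2+\ln(1/M))$. For $M$ below an absolute constant this gives $\P(G_u\ge1/(4a))\le6e^{-3}a^3M\le d(\sigma_t)/2$, and the same iteration applies. Lemma \ref{reduce} transfers both conclusions to the network. \qed

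\section{Inputs below the thresholds}

From now on $\eps$ is small. In the sparse case we call the values $\pm1$ \emph{rare} and $0$ \emph{common}. In the dense case the names are exchanged. A pattern entry is rare with probability $\pi=\min(a,b)\sim\eps$. An event is \emph{negligible} if its probability is $O(\eps^{10})$. In this section the constants in $O(\cdot)$ may depend on $\delta$.

An error, that is, a value $s\ne\xi^1$, is \emph{ordinary} if $\xi^1$ is common and $s$ is rare. The other errors can be disregarded:
\begin{equation}\label{ordinary}
d(\sigma_t)\le3\eps^2\quad\Longrightarrow\quad\text{non-ordinary errors of $\sigma_{t+1}$ are negligible.}
\end{equation}
Indeed, $u=X(\sigma_t)-X(\xi^1)$ has norm $O(\eps)$. Where $\xi^1$ is rare it has gap at least $1/\pi$, and (\ref{tail}) applies. The only other possibility is a sign flip in the dense case. Its gap is $2/a$ and it involves only $h$. By Hoeffding's inequality, $u$ changes $h$ by $1/2$ or more with probability at most $2e^{-c/\eps^2}$.

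The \emph{advantage} of an ordinary error is its score minus the score of $\xi^1$, divided by $k$. We say that the error \emph{carries the label} $v=(\mu,\tau)$ if $\xi^\mu=\tau s$, where $\mu\ge2$ and $\tau=\pm1$. In the dense case only $\tau=1$ is used.

Let $\sigma$ be a state with $d(\sigma)\le3\eps^2$, and define
\[
E_{(\mu,\tau)}=
\begin{cases}
\{\xi^\mu\ne0,\ \tau\xi^\mu(\sigma-\xi^1)+\sigma^2-(\xi^1)^2=2\}&\text{(sparse)},\\
\{\xi^\mu=0,\ \sigma\ne\xi^1\}&\text{(dense)}.
\end{cases}
\]
Under $X(\sigma)$ the patterns contribute to the advantage as follows:
\begin{equation}\label{contrib}
\begin{array}{ll}
-1+O(\eps)&\quad\text{for pattern }1,\\
O(\eps)&\quad\text{for a pattern $\mu\ge2$ whose entry is common},\\
\text{at most }\P(E_v)/\Lambda+O(\eps)&\quad\text{for the pattern of a carried label }v .
\end{array}
\end{equation}
The first two lines hold because every overlap is within $O(\eps)$ of its value at $\xi^1$. In the third line the contribution is $(\tau m^\mu+l^\mu)/a$ in the sparse case and $l^\mu/(2b)$ in the dense case. Insert
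\[
m^\mu=\E[\xi^\mu(\sigma-\xi^1)]/a,\qquad l^\mu=\E[\eta^\mu(\sigma^2-(\xi^1)^2)] .
\]
The event that $\xi^\mu$ is common gives $O(\eps)$. On its complement the integrand is at most $\mathbf 1_{E_v}/\Lambda$. If all errors of $\sigma$ are ordinary, the third line is an equality and $E_v$ is the event that $\sigma$ is an error carrying $v$.

The relevant sets of errors are the \emph{stars}
\[
A_j=\{\xi^1\text{ common},\ \xi^2\text{ rare},\ \xi^\mu=\xi^2\text{ for some }3\le\mu\le j+2\}.
\]
Pattern $2$ is the centre, and patterns $3,\dots,j+2$ are the leaves. For $j\le3$ we have $\P(A_j)=(j/k)\Lambda(1+O(\eps))$. Let $\sigma^{[j]}$ equal $\xi^2$ on $A_j$ and $\xi^1$ elsewhere. A state $\sigma$ is \emph{$j$-confined} if
\[
\P\big(\sigma\notin\{\xi^1,\sigma^{[j]}\}\big)\le\eps^9,
\]
possibly after renumbering the patterns $\mu\ge2$ and changing their signs.

\begin{lem}\label{first}
Let $d=d(\sigma_t)$, and let $\eps$ be small in terms of $\delta$.
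\begin{itemize}
\item[(a)] If $d\le(1-2\delta)\Lambda/2$, then $d(\sigma_{t+1})\le\eps^9$.
\item[(b)] If $d\le(1-2\delta)2\Lambda/3$, then $d(\sigma_{t+1})=O(\eps^3)$ or $\sigma_{t+1}$ is $1$-confined.
\item[(c)] In the dense case, if $d\le(1-2\delta)3\Lambda/4$, then $d(\sigma_{t+1})\le b^2+O(\eps^3)$ or $\sigma_{t+1}$ is $2$-confined.
\end{itemize}
\end{lem}

\begin{pf}
For $\mu\ge2$ let $W_\mu=2|(m^\mu,l^\mu)|/\eps$. By (\ref{level}), $\sum W_\mu^2=O(1)$. Call a pattern and its labels \emph{heavy} if $W_\mu>\delta/40$, and \emph{light} otherwise. There are $O(1)$ heavy patterns.

Apply the first entry of (\ref{mgf}) to the light patterns, with $\lambda=20L/\delta$. The logarithms of their moment generating functions add up to $O(\sqrt\eps L^2)\le1$. Their total contribution to a score difference therefore exceeds $\delta/2$ with probability at most $e^{1-10L}$, which is negligible.

Call a set $S$ of heavy labels \emph{triggered} if $\sum_{v\in S}\P(E_v)\ge(1-\delta)\Lambda$. Consider an ordinary error whose heavy labels do not form a triggered set. By (\ref{contrib}), its advantage is below $-\delta/4$ outside a negligible event. Together with (\ref{ordinary}) this shows that, negligible events apart, every error of $\sigma_{t+1}$ is ordinary and carries a triggered set. No single label is triggered, since $d<(1-\delta)\Lambda$. Errors carrying three or more heavy labels have probability $O(\eps^3)$.

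Let $S_1,\dots,S_n$ be triggered. Let $n_v$ be the number of these sets containing $v$, and put $n_*=\max_{v\ne w}(n_v+n_w)$. The two events $E_{(\mu,\pm1)}$ of the sparse case are disjoint. In both cases, therefore, three distinct events $E_v$ can occur together only if three patterns are rare. Every $E_v$ lies in $\{\sigma_t\ne\xi^1\}$, so
\begin{equation}\label{count}
n(1-\delta)\Lambda\le\sum_vn_v\P(E_v)\le n_*d+O(\eps^3).
\end{equation}

In (a), one triggered set would give $(n,n_*)=(1,2)$, contradicting (\ref{count}).

In (b), we are done if no pair is triggered. If a pair is triggered, then every triggered set contains it, since otherwise (\ref{count}) would hold with $n=2$ and $n_*\le3$. This is $1$-confinement.

In (c), we are done if at most one pair is triggered. Two triggered pairs must share a label, because (\ref{count}) excludes $n=n_*=2$. A further triggered set containing neither pair would give $n=3$ and $n_*\le4$, which is also excluded. This is $2$-confinement. \qed
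\end{pf}

A complete star is marginal to leading order. For example, under $X(\sigma^{[k]})$ an error that carries only the centre has advantage $O(\eps)$. The sign of this correction decides what happens next.

\begin{lem}\label{confined}
Let $\eps$ be small. If $\sigma_t$ is $k$-confined, so is $\sigma_{t+1}$. In the dense case, if $\sigma_t$ is $1$-confined, then $d(\sigma_{t+1})\le\eps^9$.
\end{lem}

\begin{pf}
Let $\sigma_t$ be $j$-confined with $j\le k$. By (\ref{ordinary}), only ordinary errors need attention. Obtain $\sigma'$ from $\sigma_t$ by resetting it to $\xi^1$ on the exceptional event. By Lemma \ref{tails} this changes score differences by less than $\eps^2$, outside a negligible event.

Write $d(\sigma')=(1-y)\P(A_j)$ and $X(\sigma')=U+V$, where $U$ is the part on the first $j+2$ patterns. Call an ordinary error \emph{forbidden} if $j<k$, or if $j=k$ and it differs from $\sigma^{[k]}$. We claim that
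\begin{equation}\label{loss}
\text{under $U$, every forbidden error loses to $\xi^1$ by at least }(y+\eps)/2 .
\end{equation}

In the sparse case $m^\mu=l^\mu=(1-y)ab/2$ for $\mu=2,3$, and $l^1\ge1-a^2/2\ge b$. Each of the patterns $2,3$ adds $(1-y)b$ to the score of $s$ if its entry equals $s$, and at most $0$ otherwise. A forbidden error thus loses at least $1-(1-y)b\ge\max(y,a)$.

In the dense case pattern $1$ favours $\xi^1$ by $(m^1+l^1)/a=2+2b+O(b^2)$. For $\mu\ge2$ we have $|m^\mu|=O(b^2)$ and $-O(b^2)\le l^\mu\le\P(E_\mu)/b$, where $E_\mu=E_{(\mu,1)}$ refers to $\sigma'$. So pattern $\mu$ favours the error by at most $O(b^2)$ if $\xi^\mu\ne0$, and by at most $\P(E_\mu)/b^2$ if $\xi^\mu=0$.

For $j=1$ the latter terms total at most $2(1-y)$. For $j=2$, outside $A_2$ the zeros among patterns $2,3,4$ lie within $\{2\}$ or within $\{3,4\}$. Both $\P(E_2)$ and $\P(E_3)+\P(E_4)$ are at most $2(1-y)b^2+b^3$. In either case the loss is at least $2y+b-O(b^2)$. This proves (\ref{loss}).

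It remains to control $V$. It is the part of $X(\sigma')-X(\sigma^{[j]})$ on the patterns $\mu>j+2$, so (\ref{bessel}) gives $|V|^2=O(y\eps^3)$. Its contribution to the score difference of an ordinary error is a sum of independent centred terms, with total variance at most $4|V|^2/\eps=O(y\eps^2)$.

Each term is minus an integral, over the missing part $\{\sigma'\ne\sigma^{[j]}\}$ of the star, of an expression
\[
\eta^\mu\tilde\eta^\mu\pm\xi^\mu\tilde\xi^\mu/a^2\ \ge\ -1/\eps .
\]
Here a tilde marks the integration variable. The inequality holds because the left side is $-1/\eps$ if exactly one of $\xi^\mu,\tilde\xi^\mu$ vanishes, and is nonnegative otherwise. Each term is therefore bounded \emph{above} by $y\P(A_j)/\eps=O(y\eps)$.

For independent centred terms bounded above by $B$, with total variance $v$, Bernstein's inequality bounds the probability of reaching $\tau$ by $\exp(-\tau^2/(2v+2B\tau/3))$. With $\tau=(y+\eps)/4$ this is at most $e^{-c/\eps}$. Outside a negligible event, every forbidden error hence loses at least $\eps/8$ under $X(\sigma_t)$. The lemma follows. \qed
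\end{pf}

\noindent\emph{Proof of Theorem \ref{t2}(i) and (iii).}
By Lemma \ref{reduce}, and since $\delta$ is arbitrary, it suffices to treat states with $1-2\delta$ in place of $1-\delta$ in the hypotheses. Once the error is $O(\eps^3)$, Lemma \ref{stable} keeps it so and gives recall.

In the sparse case, (i) follows from Lemma \ref{first}(a). Part (iii) follows from Lemmas \ref{first}(b) and \ref{confined}, since a $k$-confined state has error at most $\Lambda(1+O(\eps))$.

In the dense case, (i) follows from Lemma \ref{first}(b) and the second assertion of Lemma \ref{confined}. Along the way the error never exceeds $\Lambda$. For (iii) apply Lemma \ref{first}(c). Its first alternative brings us back to (i), because $1<\frac43(1-2\delta)$. Its second alternative persists by Lemma \ref{confined}. \qed

\section{Inputs above the thresholds}

By Lemma \ref{reduce}, it is enough to specify the state $\sigma_0$.

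\medskip\noindent\emph{Proof of Theorem \ref{t2}(ii).}
Let $\sigma_0$ equal $\sigma^{[k]}$ with probability $z$ and $\xi^1$ otherwise, the choice being independent of $\bxi$. Only the first $k+2$ patterns have nonzero overlaps, and these differ from those of $\xi^1$ by $O(\eps)$. Hence all non-ordinary errors lose strictly. By (\ref{loss}), so do all ordinary errors that differ from $\sigma^{[k]}$.

On $A_k$, the equality case of (\ref{contrib}) shows that the value $\xi^2$ has advantage at least
\[
z(1+1/k)-1-O(\eps).
\]
This is positive for $z=(1+\delta/2)k/(k+1)$ and for $z=1$. For the first value, $d(\sigma_0)<(1+\delta)\rho_1$ and $\sigma^{[k]}$ is the unique maximizer of the score. For the second value we find that $\sigma^{[k]}$ is a fixed point with a positive gap. Both gaps are independent of $p$.

Starting from the first value of $z$, Lemma \ref{stable} gives $\sup_{t\ge1}\P(\sigma_t\ne\sigma^{[k]})\to0$ as $\kappa\to0$. Since $d(\sigma^{[k]})=\Lambda(1+O(\eps))$, this proves (ii). \qed

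\medskip
For (iv) we use a star with one more leaf, and thin it out according to the entries of order $1/\eps$ further patterns. Their activity overlaps are of order $\eps^2$ at first. The thinning is tuned so that these overlaps are amplified in the second step and again in the third. Appendix B proves the following.

\begin{lem}\label{spread}
For small $\eps$ there is a state with $d(\sigma_0)=\rho_2(1+O(\eps))$ such that, for small $\kappa$ and large $p$, every sequence obeying (\ref{scheme}) has $|X(\sigma_3)|^2\ge c/\eps$. The constants are absolute.
\end{lem}

\noindent\emph{Proof of Theorem \ref{t2}(iv).}
We have $\Phi(X(\sigma_3))\ge|X(\sigma_3)|^2$. For every $t\ge3$, the monotonicity of $H$, Lemma \ref{reduce} and (\ref{bessel}) give
\[
\frac c\eps-2\kappa\le\Phi(X(\sigma_t))\le\sqrt{\frac2\eps}\,\Big(\sqrt2+\sqrt{\frac{5d(\sigma_t)}\eps}\Big).
\]
For small $\eps$ and $\kappa$, this bounds $d(\sigma_t)$, and hence $d_N(t)$, below by a positive absolute constant. \qed

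\medskip
We finish with a simpler example, which covers the uniform patterns simulated in \cite{BBS}. Let $a>1/2$. Wherever $\xi^2=-\xi^1\ne0$, reverse the sign of $\xi^1$ with probability $z\in(1/(2a),1]$. The only nonzero overlaps are $m^1=1-za$, $m^2=za$ and $l^1=1$, and the activity is $q=a$.

The unique maximizer of the score is $0$ if $\xi^1=0$, is $\xi^2$ if $\xi^1\xi^2\ne0$, and is $\xi^1$ otherwise. This is the state with $z=1$, which is therefore a fixed point with a positive gap. By Lemma \ref{stable} it traps the trajectory at small loading. Since $d(\sigma_0)=za^2/2$, we get $\rho(a)\le a/4$.

For $a=2/3$, recall can thus fail from $l_0=1$, $q_0=2/3$ and $m_0$ just below $1/2$, and $\rho(2/3)\le1/6$. We do not claim that this last bound is sharp.

\section{Conclusions}

The guaranteed basin of attraction of the BEG network has been determined at small extensive loading, up to absolute constants for all activities and with sharp constants for $a\to0$ and $a\to1$.

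The four constants have one origin. Errors at the sites where two other patterns share a rare value reinforce both of these patterns. Switching on a star with $j$ leaves requires a fraction $j\Lambda/(j+1)$ of wrong neurons. A star with $k$ leaves sustains itself, and one with $k+1$ leaves can make the errors spread through the network.

The inputs of Theorem \ref{t2}(ii) and (iv) have $m_0,l_0=1-O(\eps^2)$ and $q_0=a+O(\eps^2)$. Their overlaps with all other patterns together have norm $O(\eps)$. Correlations of this size already decide the outcome, so the restriction to a single correlated pattern in \cite{BBS} cannot be dropped. The exact radius at intermediate activities and its behaviour near the critical capacity remain open.

\section*{Appendix A}

We prove Lemma \ref{reduce}. Constants here may depend on $a$.

Let $\mathcal K$ be the set of vectors $(X(\sigma),q(\sigma))$ of all states. Let $\mathcal K_N$ be the convex hull of the vectors $(X_N,q_N)$ of all configurations. Both sets are compact and convex. Their support functions at $(X,w)$ are, respectively, the expectation and the average over the $N$ sites of
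\[
\psi_{X,w}(\bxi)=(|h|+\theta+w)_+ .
\]
Their Hausdorff distance $D$ is thus the largest deviation between these two over $|(X,w)|\le1$.

For a class of functions $f$, write $\mathrm{Rad}(f)=\E\sup_f|N^{-1}\sum_i\omega_if(\bxi_i)|$, with independent random signs $\omega_i$. Symmetrization gives $\E D\le2\,\mathrm{Rad}(\psi)$. Composition with a $1$-Lipschitz function vanishing at $0$ multiplies $\mathrm{Rad}$ by at most $2$ \cite[Theorem 4.12]{LT}. Using this twice, and then the Cauchy-Schwarz inequality, we obtain
\[
\E D\le8\,\mathrm{Rad}(h)+4\,\mathrm{Rad}(\theta+w)=O(\sqrt{p/N}).
\]

For a supremum $Z=\sup_f\sum_if(\bxi_i)$ over centred functions bounded by $B$, one has $\mathrm{Var}\,Z\le2B\,\E Z+N\sup_f\E f^2$ \cite[Chapter 11]{BLM}. Apply this to the functions $\pm(\psi-\E\psi)$, for which $B=O(\sqrt p)$ and $\E f^2=O(1)$. It gives $\mathrm{Var}\,D\to0$. With probability tending to $1$ we therefore have $D=O(\sqrt\alpha)$, and also $|N^{-1}\sum_i(\xi_i^1)^2-a|\le\sqrt\alpha$. We work on this event.

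For each $t$, choose a state $\sigma_t$ whose vector $(X,q)$ lies within $D$ of $(X_N(t),q_N(t))$. The identity
\[
\mathbf 1(s\ne\xi)=s^2+\xi^2-\tfrac32s^2\xi^2-\tfrac12s\xi
\]
expresses the error through $m^1$, $l^1$, $q$ and the activity of $\xi^1$. Hence $|d(\sigma_t)-d_N(t)|=O(\sqrt\alpha)$.

The fields $h_i(t)$ and $\theta_i(t)$ differ from those generated by $X_N(t)$ only through the omitted terms $j=i$, which are $O(\alpha)$ uniformly. So both $-H(t)/N$ and $\langle X_N(t),X_N(t+1)\rangle$ are within $O(\alpha)$ of the support function of $\mathcal K_N$ at $(X_N(t),0)$. That value is $\Phi(X_N(t))+O(\sqrt\alpha)$. All overlap vectors are bounded, so replacing them by those of the states costs another $O(\sqrt\alpha)$. This proves the claim on $H$ and (\ref{scheme}). For the Ising network, evaluate the support functions with the $l$-components set to $0$ and $w=-1/(2a)$.

Finally, let a state $\sigma_0$ be given, and take a point of $\mathcal K_N$ within $D$ of its vector. Since $(X_N,q_N)$ is a sum over sites, this point is its mean under some product law on configurations. The mean square deviation under that law is $O(p/N)$. Some configuration therefore lies within $O(\sqrt\alpha)$ of $(X(\sigma_0),q(\sigma_0))$, and we take it as the input. \qed

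\section*{Appendix B}

We prove Lemma \ref{spread}. All constants are absolute.

Put $j=k+1$, and call patterns $1,\dots,j+2$ the \emph{core}. Let $F$ be a set of $n$ further patterns, and let $\nu$ be the number of rare entries among them. Set
\[
\gamma=(j/k)\,\P(\nu\ge1).
\]
Increasing $n$ by one increases $\gamma$ by at most $3\eps$. We can therefore choose $n$ so that
\begin{equation}\label{tune}
K\eps\le1-\gamma\le(K+3)\eps,
\end{equation}
where $K$ is a constant fixed below. As $\eps\to0$ we have $n\pi\to\ln j$, and $\nu$ converges to a Poisson variable. Hence $\{\nu>\eps^{-1/2}\}$ is negligible, and for any fixed $c,C>0$,
\begin{equation}\label{poisson}
\liminf_{\eps\to0}\E\big(c(\nu-n\pi)-C\big)_+>0 .
\end{equation}

If $m^f=0$ and $l^f=\lambda$ for all $f\in F$, these patterns favour a rare value over a common one by $\lambda(\nu-n\pi)/\eps$. We shall also use the inequality
\begin{equation}\label{convex}
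\langle X(\sigma),V\rangle\ge\Phi(U+V)-\Phi(U)-R(\sigma|U+V),
\end{equation}
which follows from $\langle X(\sigma),U\rangle\le\Phi(U)$. Suppose that $U$ lies on the core and $V$ on the other patterns. Then, by Jensen's inequality, each value of the core entries makes a nonnegative contribution to $\Phi(U+V)-\Phi(U)$.

\subsection*{First time step}

Let $B=A_j\cap\{\nu\ge1\}$. Let $\sigma_0$ equal $\xi^2$ with probability $z$ on $B$, and $\xi^1$ otherwise. Then $d(\sigma_0)=z\gamma\Lambda(1+O(\eps))$. For $f\in F$ we have $m^f=0$ and $l^f=z\P(A_j)(1-\pi)^{n-1}$.

On $\{\nu\le\eps^{-1/2}\}$ the non-ordinary errors lose strictly. By (\ref{contrib}), an ordinary error $s$ has advantage
\[
-1+z\gamma\Big(\mathbf 1(\xi^2=s)+\frac1j\#\{\text{leaves equal to }s\}\Big)+O(\eps)+\frac{l^f(\nu-n\pi)}{k\eps},
\]
and the last term is $O(\sqrt\eps)$. For $z$ near $j/(j+1)$, this is negative unless we are in $A_j$ and $s=\xi^2$.

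Call a point of $A_j$ \emph{simple} if exactly one leaf is rare. The other points of $A_j$ have probability $O(\eps^3)$. By symmetry, the advantage of $\xi^2$ at simple points depends only on $z$ and $\nu$, and it increases strictly with $\nu$. At $\nu=1/2$ it vanishes for some $z=j/(j+1)+O(\eps)$. For all $z$ in a small interval around that value, it is negative at $\nu=0$ and positive at $\nu\ge1$.

Each of the finitely many advantages is affine in $z$ and negative at $z=0$. We may thus fix $z=j/(j+1)+O(\eps)$ in this interval so that none of them vanishes. Then $d(\sigma_0)=\rho_2(1+O(\eps))$.

Let $\hat\sigma$ be the unique maximizer of the score on $\{\nu\le\eps^{-1/2}\}$, and let $\hat\sigma=\sigma^{[j]}$ elsewhere. It is a function of the core entries and of $\nu$. Its errors have the value $\xi^2$, and they occupy exactly $B$, except at non-simple points of $A_j$. For small $\kappa$ the event $\sigma_1\ne\hat\sigma$ is negligible. By (\ref{level}) and the Lipschitz bound of Section 3,
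\begin{equation}\label{regret}
R(\sigma_2|X(\hat\sigma))=O(\eps^8).
\end{equation}

\subsection*{Second time step}

Write $X(\hat\sigma)=U+V$ with $U$ on the core. The only nonzero components of $V$ are
\[
l^f=\lambda=\P(A_j)(1-\pi)^{n-1}+O(\eps^3)\asymp\eps^2,\qquad f\in F .
\]
Consider the event that $\xi^2$ is the only rare entry in the core. It has probability at least $\eps/2$. On it, by (\ref{contrib}), the advantage of $\xi^2$ under $U$ is $\gamma-1+O(\eps)$, with a constant that does not depend on $K$. Choose $K$ in (\ref{tune}) larger than this constant. On this event $\xi^1$ is then the maximizer under $U$, and it beats $\xi^2$ by at most $C\eps$. By (\ref{poisson}),
\[
\Phi(U+V)-\Phi(U)\ge\frac\eps2\,\E\Big(\frac\lambda\eps(\nu-n\pi)-C\eps\Big)_+\ge c\eps^2 .
\]
Let $\bar l$ be the average of the overlaps $l^f$ of $\sigma_2$ over $f\in F$. Then $\langle X(\sigma_2),V\rangle=n\lambda\bar l$ and $n\lambda\asymp\eps$. So (\ref{convex}) and (\ref{regret}) give
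\begin{equation}\label{lbar}
\bar l\ge c\eps .
\end{equation}

\subsection*{Third time step}

Work under $X(\hat\sigma)$ and on $\{\nu\le\eps^{-1/2}\}$. There an error loses at least $1/2$, unless it is ordinary and one of the patterns $2,\dots,j+2$ is rare. By (\ref{regret}), the errors of $\sigma_2$ are thus ordinary and lie in a core event of probability $O(\eps)$, apart from probability $O(\eps^8)$.

Write $X(\sigma_2)=U'+V'$ with $U'$ on the core. From (\ref{bessel}) we get $|V'|=O(\sqrt\eps)$. The same description of the errors gives $l^1=1-O(\eps)$ and $l^\mu\ge-O(\eps)$ for $\mu\ge2$. All overlaps are at most $1$ in absolute value.

With probability at least $1/2$, all core entries are common. Under $U'$ we then have $h=0$ and $\theta<0$ in the sparse case, and $\theta>0$ in the dense case. Both fields are bounded. So the maximizer is a common value, and it beats a rare value by at most a constant $C$.

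Conditionally on the core entries and on $\nu$, the vector $V'$ favours the rare value by $\bar l(\nu-n\pi)/\eps$ on average. Jensen's inequality, (\ref{lbar}) and (\ref{poisson}) yield
\[
\Phi(U'+V')-\Phi(U')\ge\tfrac12\,\E\big(c(\nu-n\pi)-C\big)_+\ge c'>0 .
\]
By (\ref{convex}), $|X(\sigma_3)|\,|V'|\ge c'-\kappa$. Since $|V'|=O(\sqrt\eps)$, we conclude that $|X(\sigma_3)|^2\ge c''/\eps$. \qed

\end{document}
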